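# Bounding Mutual Information without Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information (MI) of a deep generative model can be sandwiched by annealed importance sampling (AIS), but the gap decays only as $1/T$ in the length $T$ of chains that must be run serially. We ask whether this cost belongs to MI itself, or to the log partition functions through which it is computed. For Gaussian decoders, we propose lower and upper *equilibrium* bounds on MI, which measure how far short stationary Markov chains move from the latent vector that generated the data. The bounds hold for all reversible kernels, whether or not they mix, and give confidence intervals from polynomially many independent chains. Under a spectral gap, the sandwich closes exponentially fast in the chain length. A small gap also certifies that an explicit algorithm samples the posterior from a cold start. Finally, we separate MI from its partition functions. On a family of black-box models, two rounds and a constant number of queries certify 99% of an arbitrarily large MI. Every method that bounds $\log p(x)$ for each $x$ needs linearly many rounds or exponentially many queries to certify half of it.

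## 1 Introduction

The mutual information between the latent code and the output is a standard summary of a generative model (Alemi & Fischer, 2018). Large values are hard to certify, since $N$ samples alone support a lower confidence bound of only $O(\log N)$ nats (McAllester & Stratos, 2020). Brekelmans et al. (2022) showed that a known joint density changes this. Building on AIS (Neal, 2001) and Bidirectional Monte Carlo (BDMC; Grosse et al., 2015), they sandwich $\log p(x)$ for each simulated $x$ and average the results. Their bounds need no mixing assumption, and use only the one posterior sample that simulation provides.

The price is serial computation. Even with perfect transitions the gap decays as $1/T$, and $K$ independent chains improve their lower bound by at most $\log K$. On their largest model, $T=10^5$ still leaves a gap of over five nats. Related bounds use sequential Monte Carlo (Saad et al., 2022). More recently, Patel et al. (2026) prove $O(1/T)$ bias for AIS under ergodicity conditions and propose a parallel variant with approximate warm starts. Guo et al. (2026) estimate partition functions in one round, given exact samples at every temperature. The guarantees in these last two works rely on the accuracy of the underlying samplers.

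In this work, we ask whether a guaranteed bound on MI has to pass through $\log p(x)$ at all. Our starting point is that MI averages over $x$. If we simulate $z$ and then *any* noisy observation of it, $z$ is an exact posterior sample for that observation. We can therefore begin in equilibrium at every noise level, without travelling between levels.

In Sec. 2 and 3, we turn this into a sandwich whose gap is an equilibrium autocovariance, and hence exponentially small in the chain length under a spectral gap. In Sec. 4, we show that this gap controls the error of a posterior sampler. In Sec. 5, we prove that no method based on pointwise bounds on $\log p(x)$ can match the parallelism of our approach in the black-box setting. Our results are theoretical, and we report no experiments.

### 1.1 Problem Setting

Unless stated otherwise, $p(x|z)=\mathcal N(G(z),\mathrm{Id})$ with $\mathbb E\|G(z)\|^4<\infty$, where the noise scale is absorbed into the decoder $G$. Our lower bound allows any known prior. Our upper bound, and all statements involving a Lipschitz constant $\Lambda$ for $G$, take $p(z)=\mathcal N(0,\mathrm{Id}_d)$. We write
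$$I=I(x;z)=\mathbb E\,i(x,z),\qquad i(x,z)=\log\frac{p(x|z)}{p(x)},\qquad \kappa^2=\mathbb E\max\{i(x,z),0\}^2 .$$
When the information density $i$ concentrates, $\kappa\approx I$.

For comparison, consider AIS from the prior with perfect transitions and a linear schedule. Averaging Prop. 3.1 of Brekelmans et al. (2022) over $x$ gives a sandwich of width $\mathbb E\|G-\mathbb EG\|^2/T$. Their Table 1 puts the numerator near $10^7$ for a model with $I\approx480$.

## 2 Bounding Mutual Information via Stationary Chains

### 2.1 A General Approach for Equilibrium Bounds

Let $z$, a context $c$ and a square-integrable random vector $\xi$ have any joint distribution. We reveal $\xi$ gradually through $y_t=t\xi+b_t$, where $b$ is an independent standard Brownian motion. Define
$$\pi_t=p(z\,|\,c,y_t),\qquad F_t(z)=\mathbb E[\xi\,|\,z,c,y_t].$$
Let $P_t$ be any $\pi_t$-reversible kernel chosen as a function of $(t,c,y_t)$, such as Metropolis-corrected Hamiltonian Monte Carlo. For each $t$, we simulate $(z,c,y_t)$ and run $z_0,z_1,\dots$ with kernel $P_t$, starting from $z_0=z$. We write $\pi f$ for the mean of $f$ under $\pi$, and $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm.

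**Proposition 2.1** (Equilibrium Bound and its Gap). *For every $\tau>0$ and integer $m\ge0$,*
$$I(z;y_\tau|c)=\underbrace{\frac14\int_0^\tau\mathbb E\|F_t(z_0)-F_t(z_{2m})\|^2dt}_{\text{displacement term}}+\underbrace{\frac12\int_0^\tau\mathbb E\|P_t^mF_t-\pi_tF_t\|^2_{\pi_t}\,dt}_{\text{gap }\Delta_m\ \ge\ 0}.\tag{1}$$

See App. A for the proof. A chain that mixes poorly moves too little, which loosens the bound but cannot invalidate it.

**Complexity in $m$.** The gap is nonincreasing in $m$ and involves only the observable $F_t$. No warm-start condition is needed, since the chain begins in equilibrium. The next result also covers chains that mix only within modes.

**Proposition 2.2** (Complexity in $m$). *Let the mode label $C$ be a discrete function of $(z,c)$. Suppose that almost surely, for all $t\le\tau$, we have $\|P_t^mf\|_{\pi_t}\le r\|f\|_{\pi_t}$ whenever $f$ has zero mean within each mode. Then*
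$$\sqrt{\Delta_m}\le\sqrt{H(C|c)}+r\sqrt{I(z;y_\tau|c)}.$$
*In particular, if every $P_t$ has absolute spectral gap at least $\gamma$, then $\Delta_m\le e^{-2\gamma m}I(z;y_\tau|c)$.*

See App. A for the proof. Barriers between modes cost only the entropy of the mode label, however high they are. Spurious local optima matter only through their posterior mass.

**Relationship with I-MMSE Estimators.** Prop. 2.1 combines three classical facts: the I-MMSE formula (Guo et al., 2005), the equilibrium property of a planted signal (Zdeborová & Krzakala, 2016), and the nonnegativity of even-lag autocovariances of reversible chains (Geyer, 1992). Diffusion-based estimators also integrate the minimum mean squared error (MMSE), using learned denoisers (Kong et al., 2023; Franzese et al., 2024; Yu et al., 2025). A denoiser bounds the MMSE from above. Eq. (1) bounds it from below, with no training.

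## 3 Equilibrium Sandwich Bounds for Estimating Mutual Information

### 3.1 Lower and Upper Bounds

For the lower bound, we add noise to the data. Take $c$ empty and $\xi=G(z)$, and write $x_t=tG(z)+b_t$, so that $x_1=x$. The chain targets $p(z|x_t)\propto p(z)\exp(\langle x_t,G(z)\rangle-t\|G(z)\|^2/2)$, and we define
$$I_{\mathrm{EQ}_L}(m)=\frac14\int_0^1\mathbb E\|G(z_0)-G(z_{2m})\|^2dt.\tag{2}$$

For the upper bound, we keep the data and reveal the latent vector. Take $c=x$ and $\xi=z$, so that $y_s=sz+b_s$ with a fresh Brownian motion. The chain targets $p(z|x,y_s)\propto p(x,z)\exp(\langle y_s,z\rangle-s\|z\|^2/2)$, and we define
$$I_{\mathrm{EQ}_U}(m,S)=\frac d2\log(1+S)-\frac14\int_0^S\mathbb E\|z_0-z_{2m}\|^2ds+R(S).\tag{3}$$
Here $R(S)=\mathbb E\,D_{\mathrm{KL}}[p(x|z)\|p(x|z^\circ)]$, where $z^\circ$ is a fresh draw from the Gaussian $p(z|y_S)$.

**Theorem 3.1** (Equilibrium Sandwich). *For all reversible kernels and all $m$ and $S$,*
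$$I_{\mathrm{EQ}_L}(m)\le I\le I_{\mathrm{EQ}_U}(m,S).$$
*If $G$ is $\Lambda$-Lipschitz, then $R(S)\le\Lambda^2d/(1+S)$. If in addition all kernels have absolute spectral gap at least $\gamma$, then*
$$I_{\mathrm{EQ}_U}(m,S)-I_{\mathrm{EQ}_L}(m)\le e^{-2\gamma m}\,\frac d2\log(1+S)+\frac{\Lambda^2d}{1+S}.\tag{4}$$

See App. B.1 for the proof. With $S=2\Lambda^2d/\varepsilon$, the width is at most $\varepsilon$ once
$$2m\ge\frac1\gamma\log\frac{d\log(1+S)}{\varepsilon}.$$
For fixed $\gamma$, the serial cost is thus logarithmic in $d/\varepsilon$ and doubly logarithmic in the signal-to-noise ratio.

### 3.2 Variance and Confidence Intervals

We remove discretization error by giving each chain a random noise level. Choose $t_*>0$ with $t_*^2\,\mathbb E\|G-\mathbb EG\|^4\le1$. For a Lipschitz decoder, $t_*=1/(4\Lambda^2d)$ works. Put $\ell=\log(1+1/t_*)$. Draw $t\in[0,1]$ with density proportional to $1/(t_*+t)$, and $s\in[0,S]$ with density proportional to $1/(1+s)$. The displacement terms in (2) and (3) are the means of
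$$Y=\frac\ell4(t_*+t)\|G(z_0)-G(z_{2m})\|^2,\qquad Y'=\frac{\log(1+S)}4(1+s)\|z_0-z_{2m}\|^2 .$$

**Proposition 3.2** (Polynomial Sample Complexity).

*(a) For all reversible kernels and all $m$ and $t$,*
$$\mathbb E[Y^2|t]^{1/2}\le\sigma:=\ell(8\kappa+13),\qquad \mathbb E[Y'^2]^{1/2}\le(d+1)\log(1+S).$$

*(b) For i.i.d. nonnegative $Y_1,\dots,Y_N$ with mean $\mu$ and any fixed $\lambda>0$, let*
$$\hat\mu=\frac1{\lambda N}\Big(\sum_j\log(1+\lambda Y_j)-\log\frac1\delta\Big).$$
*Then $\mathbb P(\hat\mu>\mu)\le\delta$. If $\mathbb EY_1^2\le v$, $\lambda=\varepsilon/(2v)$ and $N\ge8v\varepsilon^{-2}\log(1/\delta)$, then also $\mathbb P(\hat\mu<\mu-\varepsilon)\le\delta$.*

See App. B.2 for the proof. Part (b) is a standard device in the style of Catoni (2012). Applying it to $Y$ and $Y'$, with $R(S)$ replaced by $\Lambda^2d/(1+S)$, gives an interval that contains $I$ with probability at least $1-2\delta$, however the chains behave. The lower endpoint is valid without any knowledge of $\Lambda$ or $\kappa$. All chains can run in parallel.

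### 3.3 Discussion

**Other Decoders.** The upper bound (3) holds for any likelihood. For a lower bound, we can take $\xi=x$ in Prop. 2.1 and use $I(z;y_\tau)\le I$. When the pixels are discrete and conditionally independent, $F_t$ and the unnormalized density of $\pi_t$ are computable pixel by pixel.

**Relationship with GIWAE.** The GIWAE bound of Brekelmans et al. (2022) adds a contrastive term of at most $\log K$ to the Barber-Agakov bound $I_{\mathrm{BA}}(q)=\mathbb E\log[q(z|x)/p(z)]$. Learning can complement our bound in a similar way. Since $I=I(x;y_S)+I(x;z|y_S)$, we may bound the first term with an encoder $q(y_S|x)$, and the second with Prop. 2.1 using $c=y_S$ and $\xi=G(z)$. The second term has no $\log K$ limit, and its chains need only explore the neighborhood selected by $y_S$.

**Relationship with Thermodynamic Integration.** Eq. (3) resembles the method of Frenkel & Ladd (1984), which integrates squared displacements over the strength of a harmonic tether. Centering the tether at a *noisy* copy of the true $z$ makes every chain exactly stationary, and this is what fixes the sign of the error.

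## 4 Probabilistic Interpretation of the Lower Bound

The gap of an AIS bound controls the error of a posterior sampler. It is not evident that the same should hold for (2), whose chains start at the truth and are examined only through $G$. We now construct such a sampler.

Draw $u$ uniformly from $[0,1]$. Set $t_0=0$, $t_{T+1}=1$ and $t_k=t_*(e^{(u+k-1)\ell/T}-1)$ for $1\le k\le T$. Given $x$, draw $(x_{t_k})$ from a Brownian bridge between $0$ and $x$. Start from $\hat z\sim p(z)$, and for $k=0,\dots,T$:

1. Run $m$ steps of $P_{t_k}$ from $\hat z$ to reach a *hub*.
2. Run $K-1$ independent $m$-step chains from the hub. Their endpoints and $\hat z$ form $K$ candidates.
3. Replace $\hat z$ by a candidate $z$ drawn with probability proportional to $p(x_{t_{k+1}}|x_{t_k},z)$.

Let $q(z|x)$ be the law of the output. This sampler uses $(T+1)Km$ transitions and no posterior sample.

**Theorem 4.1** (Equilibrium Decorrelation Implies Cold-Start Sampling). *For all reversible kernels,*
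$$I_{\mathrm{BA}}(q)\ge\Big(1-\frac1K\Big)I_{\mathrm{EQ}_L}(m)-\frac{4\sigma^2+\sigma}{T}.$$
*Consequently, for $K\ge2I/\varepsilon$ and $T\ge(8\sigma^2+2\sigma)/\varepsilon$,*
$$\mathbb E_{p(x)}D_{\mathrm{KL}}[p(z|x)\|q(z|x)]\le I-I_{\mathrm{EQ}_L}(m)+\varepsilon .$$

See App. C for the proof. The right side is at most the width of our sandwich plus $\varepsilon$. Short parallel chains therefore certify a long serial sampler without running it.

**Relationship with InfoNCE and Stochastic Localization.** Steps 1 and 2 are the exchangeable construction of Besag & Clifford (1989), recently used for e-values by Dombowsky et al. (2026). The proof bounds $I_{\mathrm{BA}}(q)$ below by a sum of conditional InfoNCE terms. Sordoni et al. (2021) use such sums, and here the negatives come from unconverged chains. The path $x_t$ is a stochastic localization. Existing samplers on such paths estimate posterior means (El Alaoui et al., 2022; Grenioux et al., 2024), and Huang et al. (2024) derive annealing guarantees from weak Poincaré inequalities, which concern all test functions. Theorem 4.1 needs only the average autocovariance of $G$, and its conclusion can be checked by simulation.

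## 5 Limitations of Log Partition Function Bounds

Could a better bound on $\log p(x)$ be equally parallel? We show that in general it cannot.

A *black-box model* has a uniform prior on $\{1,\dots,M\}$, a decoder $G$ with values in $\mathbb R^d$, and $d$ proposal moves $\iota_1,\dots,\iota_d$, which are involutions of the latent space. A query at any $z$ returns $G(z),\iota_1(z),\dots,\iota_d(z)$. A *round* is a batch of simultaneous queries.

A *pointwise bound* at level $\delta$ receives $x$ and one sample $z\sim p(z|x)$. It outputs $\hat U$ with $\mathbb P(\hat U\ge\log p(x))\ge1-\delta$ for every model and every $x$. Its estimate of MI is $\log p(x|z)-\hat U$, averaged over simulated pairs.

Every extended state space upper bound satisfies $\mathbb Ee^{-\hat U}\le1/p(x)$, so by Markov's inequality it becomes a pointwise bound after adding $\log(1/\delta)$. This covers IWAE, Independent and Coupled Reverse Multi-Sample AIS, and sequential Monte Carlo, with any path and kernels. Queries used to train a proposal are counted.

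A *scrambled cube* of amplitude $a$ is a model whose latent space consists of disjoint, arbitrarily labelled copies of $\{\pm1\}^d$. If $z$ sits at vertex $v(z)$, then $G(z)=a\,v(z)$ and $\iota_j$ flips coordinate $j$. Note that $I\le d\log2$.

**Theorem 5.1** (MI is Easier to Certify than $\log p(x)$). *Fix $\varepsilon,\delta\in(0,1/3)$ and $d$, and let $a$ be sufficiently large.*

*(a) There is an equilibrium estimator that uses two rounds and a number of queries depending only on $(\varepsilon,\delta)$. On every black-box model, its output is at most $I$ with probability at least $1-\delta$. On every scrambled cube, its output is at least $(1-\varepsilon)d\log2$ with probability at least $1-\delta$.*

*(b) For all $T,N\ge1$ there is an $M$ with the following property. For every pointwise bound at level $\delta$ using $T$ rounds and $N$ queries, there is a scrambled cube on which*
$$\log p(x|z)-\hat U\le\log\lceil N/\delta\rceil+\log\sum_{j\le T}\binom dj\tag{5}$$
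*with probability at least $1-3\delta$ over $(x,z)\sim p(x,z)$ and the algorithm's randomness.*

See App. D for the proof. For $T\le d/10$, the last term of (5) is below $0.326\,d$, while $\frac12d\log2>0.346\,d$. A pointwise bound therefore needs $\Omega(I)$ rounds or $e^{\Omega(I)}$ queries to certify half of the MI.

**Effect of Parallel and Serial Computation.** Brekelmans et al. (2022) prove, for particular estimators, that parallel samples contribute only a logarithmic term. Eq. (5) shows that in the worst case this holds for every pointwise bound. Part (a) escapes because it makes no claim about any individual $x$. As in McAllester & Stratos (2020), the proof of (b) constructs a second model that the algorithm cannot distinguish from the first. Our second model is tailored to a single $x$.

## 6 Analytical Comparison on the Linear VAE

Let $G(z)=az$, so that $I=\frac d2\log(1+a^2)$. Give single-chain AIS perfect transitions and *any* schedule on the geometric path from the prior. The width of its sandwich is the sum of the symmetrized KL divergences between consecutive distributions. If their precisions have ratios $\rho_1,\dots,\rho_T$, then $\sum_k\log\rho_k=2I/d$, and the width is at least
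$$\frac d2\sum_k(\rho_k+\rho_k^{-1}-2)\ge\frac d2\sum_k\log^2\rho_k\ge\frac{2I^2}{dT}.$$

For $d=100$ and $I=480$, a one-nat sandwich thus needs at least $4608$ perfect transitions in series. By (4), our sandwich needs only $74$ transitions in series, with imperfect kernels of spectral gap $0.1$.

With perfect transitions and $t_*=a^{-2}$, the statistic $Y$ is distributed as $I\chi_d^2/d$. It is unbiased for $I$, and $2I^2/d=4608$ independent two-step chains give a standard error of one nat.

## 7 Conclusion

We have shown that MI can be sandwiched by stationary chains, with a gap that decays exponentially in their length under a spectral gap. The bounds retain two useful properties of AIS: they are valid without mixing, and they certify a posterior sampler. In the black-box setting, their parallelism is out of reach for all pointwise bounds on $\log p(x)$.

Tightness still depends on the kernels, and slow mixing at intermediate noise levels will leave a gap. We do not claim that the total work is always below that of AIS. How the two compare on trained VAEs and GANs remains to be tested.

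# Appendix

We use two published facts about the channel $y_t=t\xi+b_t$. Write $\mathrm{mmse}(t)=\mathbb E\|\xi-\mathbb E[\xi|y_t]\|^2$.

- **(F1)** If $\mathbb E\|\xi\|^2<\infty$, then $I(\xi;y_\tau)=\frac12\int_0^\tau\mathrm{mmse}(t)\,dt$ (Guo et al., 2005).
- **(F2)** If $\xi$ has finite support, then $\mathrm{mmse}'(t)=-\mathbb E\,\mathrm{tr}[\mathrm{Cov}(\xi|y_t)^2]$ (Payaró & Palomar, 2009).

## A Proofs for the General Equilibrium Bound

**Proof of Prop. 2.1.** Given $\xi$, the observation $y_\tau$ is independent of $(z,c)$. Hence $I(z;y_\tau|c)=I(\xi;y_\tau|c)-I(\xi;y_\tau|c,z)$. Apply (F1) conditionally to both terms. By orthogonality, the two mean squared errors differ by $\mathbb E\|\mathbb E[\xi|z,c,y_t]-\mathbb E[\xi|c,y_t]\|^2$. With $\bar F_t=F_t-\pi_tF_t$, this gives
$$I(z;y_\tau|c)=\frac12\int_0^\tau\mathbb E\|\bar F_t\|_{\pi_t}^2dt.\tag{6}$$

Given $(c,y_t)$, we have $z_0\sim\pi_t$, so the chain is stationary. Since $P_t$ is self-adjoint on $L^2(\pi_t)$,
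$$\mathbb E\big[\|F_t(z_0)-F_t(z_{2m})\|^2\,\big|\,c,y_t\big]=2\|\bar F_t\|^2_{\pi_t}-2\langle\bar F_t,P_t^{2m}\bar F_t\rangle_{\pi_t}=2\|\bar F_t\|^2_{\pi_t}-2\|P_t^m\bar F_t\|^2_{\pi_t}.$$
Substituting into (6) proves (1). ∎

**Proof of Prop. 2.2.** Write $\bar F_t=f_t+g_t$, where $f_t=\mathbb E[\xi|C,c,y_t]-\mathbb E[\xi|c,y_t]$ is the projection of $\bar F_t$ onto functions of $C$. Eq. (6) with $C$ in place of $z$ gives
$$\frac12\int_0^\tau\mathbb E\|f_t\|_{\pi_t}^2dt=I(C;y_\tau|c)\le H(C|c).$$
The remainder $g_t$ has zero mean within each mode, and $\|g_t\|_{\pi_t}\le\|\bar F_t\|_{\pi_t}$. Therefore $\|P_t^m\bar F_t\|_{\pi_t}\le\|f_t\|_{\pi_t}+r\|\bar F_t\|_{\pi_t}$, and Minkowski's inequality gives the first claim. For the second, take $C$ constant and $r=(1-\gamma)^m$. ∎

## B Proofs for the Equilibrium Sandwich

### B.1 Proof of Theorem 3.1

Prop. 2.1 gives $I=I_{\mathrm{EQ}_L}(m)+\Delta_m^L$. It also shows that the displacement term in (3) equals $I(z;y_S|x)-\Delta_m^U$. Both gaps are nonnegative. Expanding $I(z;x,y_S)$ in two ways,
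$$I+I(z;y_S|x)=\frac d2\log(1+S)+I(z;x|y_S).\tag{7}$$
It follows that
$$I_{\mathrm{EQ}_U}(m,S)-I=\Delta_m^U+R(S)-I(z;x|y_S).$$
Since $p(x|y_S)$ is the average of $p(x|z^\circ)$, convexity of the KL divergence gives $I(z;x|y_S)\le R(S)$. This proves the sandwich.

Given $y_S$, the vectors $z$ and $z^\circ$ are independent Gaussians with a common mean and covariance $\mathrm{Id}/(1+S)$. Thus $R(S)=\frac12\mathbb E\|G(z)-G(z^\circ)\|^2\le\Lambda^2d/(1+S)$.

Finally, Prop. 2.2 bounds $\Delta_m^L+\Delta_m^U$ by $e^{-2\gamma m}$ times the left side of (7). Adding $R(S)-I(z;x|y_S)$ and dropping the nonpositive term $(e^{-2\gamma m}-1)I(z;x|y_S)$ yields (4). ∎

### B.2 Proof of Prop. 3.2

**(a)** Fix $t>0$. Given $x_t$, draw $z'\sim p(z|x_t)$ independently of $z$ and of the chain. Let $D=t\|G(z)-G(z')\|^2$, and let $i_t$ and $i_t'$ be the information densities of $(x_t,z)$ and $(x_t,z')$.

The triple $(z,z',x_t)$ has density $p(z)p(z')p(x_t|z)p(x_t|z')/p(x_t)$. A Gaussian integral gives $\int\sqrt{p(x_t|z)p(x_t|z')}\,dx_t=e^{-D/8}$. Hence
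$$\mathbb Ee^W=1,\qquad W=D/8-(i_t+i_t')/2 .$$
Since $w_+^2\le2e^w$, we have $\mathbb EW_+^2\le2$.

Next, $\mathbb E(i_t)_+^2$ is the $f$-divergence of $p(z,x_t)$ from $p(z)p(x_t)$ for the convex function $f(u)=u(\log u)_+^2$. We can generate $x_t$ from $x$ alone by a Brownian bridge, so data processing gives $\mathbb E(i_t)_+^2\le\kappa^2$. Therefore $(\mathbb ED^2)^{1/2}\le8(\kappa+\sqrt2)$.

By stationarity, $(z_0,z')$ and $(z_{2m},z')$ both have the law of $(z,z')$. Also,
$$\|G(z_0)-G(z_{2m})\|^2\le2\|G(z_0)-G(z')\|^2+2\|G(z_{2m})-G(z')\|^2 .$$
So $t\|G(z_0)-G(z_{2m})\|^2$ has $L^2$ norm at most $32(\kappa+\sqrt2)$. Both endpoints have marginal $p(z)$, so $t_*\|G(z_0)-G(z_{2m})\|^2$ has $L^2$ norm at most $4t_*(\mathbb E\|G-\mathbb EG\|^4)^{1/2}\le4$. Summing and multiplying by $\ell/4$ gives the bound on $Y$.

The stated choice of $t_*$ is admissible because comparison with an independent prior draw gives $\mathbb E\|G-\mathbb EG\|^4\le4\Lambda^4d(d+2)\le12\Lambda^4d^2$.

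For $Y'$, each vector $\sqrt{1+s}\,\big(z_j-y_s/(1+s)\big)$ is standard normal by stationarity. So $(1+s)\|z_0-z_{2m}\|^2$ has $L^2$ norm at most $4\sqrt{d(d+2)}\le4(d+1)$.

**(b)** We have $\mathbb E\prod_j(1+\lambda Y_j)\le e^{\lambda N\mu}$, and Markov's inequality gives the first claim. Since $(1+u)^{-1}\le1-u+u^2$ for $u\ge0$, we also have $\mathbb E\prod_j(1+\lambda Y_j)^{-1}\le e^{-N(\lambda\mu-\lambda^2v)}$. With probability at least $1-\delta$, therefore,
$$\hat\mu\ge\mu-\lambda v-\frac{2\log(1/\delta)}{\lambda N}\ge\mu-\varepsilon.\qquad∎$$

## C Proof of the Probabilistic Interpretation (Theorem 4.1)

Fix the offset $u$. Given $x_1=x$, the path $(x_t)$ is a Brownian bridge independent of $z$, so we may identify it with the sampler's bridge. Write $X_k=(x_{t_0},\dots,x_{t_k})$ and $p_k=p(z|X_k)=p(z|x_{t_k})$. Let $\nu_k$ be the law of $\hat z$ before step $k$, given the path. It depends only on $X_k$, and $\nu_0=p_0$.

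**Error of one step.** Let $Q_k$ be the kernel that performs steps 1 and 2 and outputs the candidate list $Z=z^{(1:K)}$, with its input placed at a uniform position $J$. Let $W_k$ be the selection kernel of step 3. Then $\nu_{k+1}=\nu_kQ_kW_k$.

If the input has law $p_k$, reversibility makes all $K$ candidates i.i.d. given the hub, so $J$ is independent of $Z$. Now $p_{k+1}(z)\propto p_k(z)\,p(x_{t_{k+1}}|x_{t_k},z)$. If the input instead has law $p_{k+1}$, the conditional law of $J$ given $Z$ is therefore exactly the selection rule. This shows that $p_{k+1}Q_kW_k=p_{k+1}$.

Both $Q_k$ and $\nu_k$ are functions of $X_k$, and $\mathbb E[p_{k+1}|X_k]=p_k$. Using data processing twice,
$$\begin{aligned}\mathbb ED_{\mathrm{KL}}[p_{k+1}\|\nu_{k+1}]&\le\mathbb ED_{\mathrm{KL}}[p_{k+1}Q_k\|\nu_kQ_k]\\&=\mathbb ED_{\mathrm{KL}}[p_{k+1}Q_k\|p_kQ_k]+\mathbb ED_{\mathrm{KL}}[p_kQ_k\|\nu_kQ_k]\\&\le I(Z;x_{t_{k+1}}|X_k)+\mathbb ED_{\mathrm{KL}}[p_k\|\nu_k].\end{aligned}$$
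In the last line and below, $(Z,J)$ is generated by applying $Q_k$ to the true $z$.

The pair $(Z,J)$ determines $z$, and is independent of $x_{t_{k+1}}$ given $(z,X_k)$. By the chain rule,
$$I(Z;x_{t_{k+1}}|X_k)=I(z;x_{t_{k+1}}|X_k)-A_k,\qquad A_k:=I(J;x_{t_{k+1}}|X_k,Z)\ge0 .$$
The terms $I(z;x_{t_{k+1}}|X_k)$ sum to $I$, and $p_{T+1}=p(z|x)$. Moreover, $q(z|x)$ is the average of $\nu_{T+1}$ over $u$ and the bridge. By convexity,
$$I_{\mathrm{BA}}(q)=I-\mathbb ED_{\mathrm{KL}}[p(z|x)\|q(z|x)]\ge\mathbb E_u\sum_{k=1}^{T-1}A_k.\tag{8}$$

**Lower bound on $A_k$.** For finitely supported $\xi$, we have $\mathrm{tr}[\mathrm{Cov}(\xi|y_t)^2]\le\mathbb E[\|\xi-\mathbb E\xi\|^4\,|\,y_t]$. Facts (F1) and (F2) then give
$$I(\xi;y_h)\ge\frac h2\,\mathbb E\|\xi-\mathbb E\xi\|^2-\frac{h^2}4\,\mathbb E\|\xi-\mathbb E\xi\|^4.\tag{9}$$

Given $(X_k,Z)$, the increment $x_{t_{k+1}}-x_{t_k}$ is the output of this channel, with $\xi=G(z^{(J)})$ and $J$ uniform. For $1\le k\le T-1$, its duration is at least $h_k=\ell(t_*+t_k)/T$. Information increases with duration, so we may apply (9) at $h_k$.

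Let $V=\|G(z^{(1)})-G(z^{(2)})\|^2$. After averaging over $(X_k,Z)$, the second central moment in (9) equals $\frac12(1-\frac1K)\mathbb EV$. The fourth is at most $\mathbb EV^2$, by Jensen's inequality. By reversibility, $(z^{(1)},z^{(2)})$ has the law of $(z_0,z_{2m})$. Thus $h_kV$ has the law of $4Y/T$ given $t=t_k$, and Prop. 3.2 yields
$$A_k\ge\Big(1-\frac1K\Big)\frac{\mathbb E[Y|t=t_k]}T-\frac{4\sigma^2}{T^2}.$$

**Conclusion of Proof.** For uniform $k\in\{1,\dots,T\}$ and uniform $u$, the time $t_k$ has the law of $t$ in Sec. 3.2. Hence $T^{-1}\sum_{k=1}^T\mathbb E[Y|t=t_k]$ has mean $I_{\mathrm{EQ}_L}(m)$. The term $k=T$, which is absent from (8), is at most $\sigma/T$. This proves the first claim. The second follows from the identity in (8) and $I_{\mathrm{EQ}_L}(m)\le I$. ∎

## D Proof of the Separation (Theorem 5.1)

### D.1 Certifying MI in Two Rounds

Choose $s_0=s_0(\varepsilon)$ so that a uniform sign $w$ satisfies $I(w;s_0w+b_{s_0})\ge(1-\varepsilon/2)\log2$. Assume $a^2\ge s_0$ and put $\tau=s_0/a^2\le1$.

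For each coordinate $j$, apply Prop. 2.1 with $\xi=G_j(z)$ and with $c$ equal to the first $j-1$ coordinates of $x$. Since $\tau\le1$, the chain rule shows that the resulting quantities $I(z;y_\tau|c)$ sum to at most $I$.

Let $P_t$ resample between $z$ and $\iota_j(z)$ in proportion to $\pi_t$. This kernel is reversible and satisfies $P_t^2=P_t$, so one step realizes $m=1$. With $j$ uniform and $t$ uniform on $[0,\tau]$, the statistic
$$Y=\frac{d\tau}4\big(G_j(z_0)-G_j(z_1)\big)^2$$
satisfies $\mathbb EY\le I$ on every model. It requires one query at $z$ and then one at $\iota_j(z)$.

On a scrambled cube, $v_j$ is independent under $\pi_t$ of the other coordinates and of the copy. So $P_tG_j$ is constant and the gap in (1) vanishes. Thus $\mathbb EY\ge(1-\varepsilon/2)d\log2$, while $Y\in\{0,ds_0\}$. Prop. 3.2(b), with accuracy $\frac\varepsilon2d\log2$ and $O(s_0^2\varepsilon^{-2}\log(1/\delta))$ parallel copies, proves (a). ∎

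### D.2 Limitation of Pointwise Bounds

Let $B=\sum_{j\le T}\binom dj$ and $\eta=1/\lceil N/\delta\rceil$. Take $k$ to be a large multiple of $B$, and set $n=k/\eta$ and $M=n2^d$. Below, $o(1)$ is a sum of two terms, both uniform over algorithms. One tends to zero as $a\to\infty$, uniformly in $T$, $N$ and $k$. The other tends to zero as $k\to\infty$.

Draw a uniformly labelled scrambled cube, and then $(x,z)$. With probability $1-o(1)$, all $|x_j|\ge a/2$ and $v(z)=v^*:=\mathrm{sign}(x)$. Condition on this event and on $x$. We are left with:

> **Experiment A.** The model is a uniformly labelled scrambled cube, and $z$ is uniform among the points at vertex $v^*$.

**Folded models.** A folded model consists of $n-k$ cubes and $k2^d/B$ copies of the Hamming ball of radius $T$ about $v^*$. In a ball, we still set $G=av$. The move $\iota_j$ flips coordinate $j$ if the result stays in the ball, and otherwise fixes the point. These maps are involutions, so this is a black-box model on $M$ points.

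> **Experiment B.** The model is a uniformly labelled folded model, and $z$ is uniform among the points at vertex $v^*$.

Ball centers make up a fraction $\eta/B$ of a folded model, so its marginal density at $x$ is at least $(\eta/B)\,p(x|z)$.

Each cube or ball contains $v^*$ exactly once and every other vertex at most once. Each coordinate that differs from $v^*$ multiplies the likelihood by $e^{-2a|x_j|}\le e^{-a^2}$. The posterior mass away from $v^*$ is therefore at most $(1+e^{-a^2})^d-1=o(1)$. So in Experiment B, $z$ is within total variation $o(1)$ of a posterior sample. Validity of the pointwise bound gives
$$\mathbb P_{\mathrm B}\big(\log p(x|z)-\hat U\le\log(B/\eta)\big)\ge1-\delta-o(1).\tag{10}$$

**Coupling.** Let $\alpha$ be the probability that $z$ is a ball center in Experiment B. Starting from Experiment A, we modify the model as follows.

- With probability $1-\alpha$, choose $k$ cubes uniformly among those not containing $z$. Rearrange their labels uniformly into balls.
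- With probability $\alpha$, choose the cube of $z$ and $k-1$ uniform others. Keep the radius-$T$ ball about $z$ with its labels. Rearrange the remaining labels of these cubes uniformly into balls.

The law of the resulting pair (model, $z$) is invariant under relabelling, and it gives the two possible types of $z$ their correct probabilities. It is therefore Experiment B.

Run the algorithm on both models with the same $x$, $z$ and randomness. The outputs agree unless the run in Experiment A queries

1. a chosen cube other than that of $z$, or
2. a point in the cube of $z$ at distance at least $T$ from $z$.

The other cubes were chosen independently of this run. So the first event has probability at most $Nk/(n-1)\le\delta+o(1)$.

For the second event, call a queried label *new* if it is not $z$ and has not appeared in an earlier round. If no new label lies in the cube of $z$, then by induction the points of that cube queried in round $r$ are within distance $r-1\le T-1$ of $z$. Given the history, the unseen labels are exchangeable. Each new label therefore lies in that cube with probability at most $2^d/(M-1-N(d+1))$. By a union bound, the second event has probability $o(1)$.

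By (10), inequality (5) holds in Experiment A with probability at least $1-2\delta-o(1)$. Averaging over $x$ gives probability at least $1-3\delta$ for large $a$ and $k$. This is an average over labellings, so some fixed scrambled cube attains it. ∎
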